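# A Sharp Threshold for Differentially Private Vertical Federated Feature Screening with Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), one party holds the labels of $n$ users and another holds $p$ features. Often only $n_1\ll n$ labels are positive. We determine how many such cases feature screening needs when each party must be differentially private against a computationally unbounded partner, with no limit on interaction. Consider categorical features with level probabilities bounded below, and a fixed number of true and retained features. Fix the chi-squared signal $\theta^2$ and the privacy levels, and let $\sqrt n\ll p\le e^{o(n)}$. The best worst-case probability of retaining all true features then jumps from 0 to 1 at
$$n_1=\frac{\sqrt{n\log(p^2/n)}}{2\theta\sinh(\varepsilon_Y/2)},$$
where $\varepsilon_Y$ is the privacy level of the labels. With secure computation, $O(\log p)$ cases suffice. The threshold is attained by a model-free two-stage group screening algorithm. The converse rests on a semiconvexity inequality for interactive protocols.

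## 1 Introduction

A bank knows which of its customers have defaulted, and a payment platform holds a very large number of features on the same people. Before building a joint model, they wish to discard the features that are unrelated to default. The label holder is called the *active party* and the feature holder the *passive party*. Users with a positive label are *cases*, and the others are *controls*.

Yin et al. [25] proposed Vertical Federated Feature Screening (VFS) for this task. VFS subsamples the controls, screens groups of features, and then examines the survivors individually. Its statistical guarantee allows both $p$ and $n$ to be exponential in a power of $n_1$. Privacy is provided by homomorphic encryption, whose cost the algorithm is designed to reduce. The authors name differential privacy as a direction for further work.

This raises a basic question: can noise replace encryption in rare event screening, and at what price? Neither difficulty is an obstacle alone. If the classes are balanced, the active party can send noisy labels. If there are few features, the passive party can send noisy features. When events are rare and the dimension is ultrahigh, both methods need many more cases. The parties could, however, exchange any number of messages and gradually steer each other toward the cases and the true features.

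We determine the limit of all such protocols. It is governed by an *effective imbalance* $s$, which is of order $n/n_1$ at a fixed privacy level. Throughout, the features are categorical with level probabilities bounded below, and the number of true features is bounded. Our contributions are as follows.

**A sharp threshold.** Suppose that the privacy levels are fixed, that events are rare or the signal is weak, and that $p/s\to\infty$. Then screening down to $O(s)$ features succeeds above
$$n_1\theta^2=2s\log(p/s),$$
and fails with probability tending to one below it. Without the assumption $p/s\to\infty$, the critical value has order $s\log(1+p/s)$. Additional controls therefore make the problem harder.

**An optimal coarse-to-fine algorithm.** The threshold is attained with the architecture of VFS. The coarse stage perturbs the labels and uses about $s$ groups. The fine stage perturbs the surviving features.

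**A semiconvexity inequality.** We bound how concave the log-probability of a transcript event can be as a function of the dependence between the two datasets. The bound has the exact leading constant and does not involve the number of rounds.

## 2 Related works

**Feature screening and rare events.** Sure screening was introduced by Fan and Lv [10]. Huang et al. [13] screen categorical features with Pearson's statistic, which our first stage adapts. Without privacy constraints, the information in rare event data is determined by $n_1$, and subsampling controls loses little [14, 23, 25].

**Private inference on vertically split data.** Vepakomma et al. [22] privatize distance correlation with one-way communication. Chakraborty et al. [6] obtain minimax rates for a scalar correlation. The closest recent work is that of Auddy et al. [1] on linear regression. Their bounds match up to logarithmic factors in stated regimes, for protocols that exchange two messages on each fresh block of users. These works do not treat rare labels or selection among many features. To our knowledge, even the order of the threshold above was not known.

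**Two-party and local differential privacy.** McGregor et al. [17] and Haitner et al. [12] show that a private inner product of two dense vectors has error of order $\sqrt n$. Our obstruction is different, since a single feature can be tested with $O(\theta^{-2})$ cases for any $n$. Kairouz et al. [15] prove that randomized response is optimal when each party holds one bit. Here the active party may privatize $n$ labels jointly and adaptively. Lower bounds linear in $p$ are known in the local model [7, 21], where no party sees more than one user.

**Lower bound techniques.** Hadar et al. [11], building on [16], bound the Kullback–Leibler divergence of an interactive transcript by a symmetric strong data processing inequality. From this literature and [3] we borrow the device of conditioning on one party's past and the other party's future. Comparing three correlation levels goes back to Chakrabarti and Regev [5], and interrupting a protocol that has leaked too much appears in [4]. Our curvature bound combines these ideas to give a strong converse with an exact constant.

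## 3 Methodology

### 3.1 Notations and background

The pairs $(\mathbf X_i,Y_i)$, $1\le i\le n$, are i.i.d. The active party holds the labels $Y_i\sim\mathrm{Bernoulli}(\pi)$, where $\pi\in(0,1/2]$ is public, and $n_1=n\pi$ is the expected number of cases. The passive party holds $\mathbf X_i=(X_{1,i},\dots,X_{p,i})\in\{1,\dots,R\}^p$.

Let $F_{j,y}$ be the law of feature $j$ given $Y=y$, and let $F_j$ be its marginal law. The model-free signal of feature $j$ is
$$\theta_j^2=\sum_{r=1}^R\frac{\{F_{j,1}(r)-F_{j,0}(r)\}^2}{F_j(r)}.$$
It vanishes exactly when the feature is independent of the label. The true feature set is $\mathcal F=\{j:\theta_j>0\}$.

A *protocol* is a finite binary tree of arbitrary depth. At each inner node, one party sends a random bit whose law depends on its own data. The leaf reached is the transcript $T$. It specifies a set $\hat{\mathcal F}$ of at most $d$ retained features.

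A random output is $(\varepsilon,\delta)$-*differentially private* (DP) if $\Pr(A)\le e^\varepsilon\Pr'(A)+\delta$ for every event $A$, whenever $\Pr$ and $\Pr'$ arise from datasets differing in one user. We call a protocol $(\varepsilon_X,\varepsilon_Y,\delta)$-*private* if two requirements hold:

- Against every strategy of the passive party, $T$ is $(\varepsilon_Y,\delta)$-DP in the labels.
- Against every strategy of the active party, $T$ is $(\varepsilon_X,\delta)$-DP in the feature vectors.

No computational limit is placed on the partner, so encryption gives no protection in this model.

The effective imbalance is
$$s=\frac1{1-\pi}+\frac1{4\pi(1-\pi)^2\sinh^2(\varepsilon_Y/2)}\ \ge 1.\tag{1}$$

**Remark 1 (Relation to Subsampling).** Randomized response at level $\varepsilon$ flips a bit with probability $1/(1+e^\varepsilon)$ [24]. Applied to the labels, it flags a case-control subsample. If $\pi\to0$ and $\varepsilon_Y\to\infty$, then $s$ is asymptotically the number of flagged users per case. It thus corresponds to one plus the subsample ratio of [25].

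### 3.2 Private screening algorithm

The algorithm has two parameters: the number of groups $G\le p$ and a splitting fraction $\eta\in(0,1/10]$. Let $\omega$ be the probability that a user is flagged, and put
$$\sigma^2=\omega(1-\omega),\qquad N=\lceil(1-\eta)n\rceil,\qquad B=\frac{4c_0^{-3/2}}{\sigma\sqrt N}.$$
Here $c_0$ is a lower bound on the level probabilities. We also write $m$ for an upper bound on $|\mathcal F|$.

**Algorithm 1 (Private Vertical Federated Feature Screening).**

**Preliminary Step (Flagging).** For $i\le N$, the active party sends $\tilde Y_i$, the randomized response of $Y_i$ at level $\varepsilon_Y$. Set $W_i=(\tilde Y_i-\omega)/\sigma$.

**Stage 1 (Coarse Screening with Noisy Labels).** The passive party computes
$$S_{j,r}=\sum_{i\le N}W_i\mathbf 1\{X_{j,i}=r\},\quad N_{j,r}=\max\Big\{\sum_{i\le N}\mathbf 1\{X_{j,i}=r\},\frac{c_0N}2\Big\},\quad Q_j=\Big(\sum_r\frac{S_{j,r}^2}{N_{j,r}}\Big)^{1/2}.$$
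The features are split into $G$ fixed groups of size at most $\lceil p/G\rceil$. From each group, the passive party draws $m$ features successively without replacement, with weights $\exp\{\varepsilon_XQ_j/(2mGB)\}$. A smaller group is kept whole. The resulting $p_0\le mG$ candidates are announced.

**Stage 2 (Fine Screening with Noisy Features).** For $k=0,1,\dots$, while $p_k>m$ candidates remain:

1. Each pair $(j,r)$ of a candidate and a level receives its own batch of $M_k=\lfloor(n-N)(3/4)^k/(4Rp_k)\rfloor$ unused users.
2. For each user in that batch, the passive party sends $V_i$, the randomized response of $\mathbf 1\{X_{j,i}=r\}$ at level $\varepsilon_X$.
3. The active party computes $U_{j,r}=\sum_i(Y_i-\pi)V_i+\mathrm{Laplace}(1/\varepsilon_Y)$, summing over the batch. It announces the $p_{k+1}=\max\{m,\lceil p_k/2\rceil\}$ candidates with the largest $\max_r|U_{j,r}|$.

The final candidates form $\hat{\mathcal F}$. Stage 2 uses at most $n-N$ users, because $\sum_k(3/4)^k=4$.

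## 4 Theoretical analysis

### 4.1 The screening threshold

We work under the following conditions, with $R$, $m$, $c_0$ and $\varepsilon_X>0$ fixed.

(C1) **(Feature Distribution)** $F_{j,y}(r)\ge c_0$ for all $j,y,r$.

(C2) **(Signal Separation)** $|\mathcal F|\le m$, and $\theta_j\ge\theta$ for $j\in\mathcal F$.

(C3) **(Privacy and Model Size)** $\varepsilon_Y\ge c_0$, $0\le\delta\le1/p$, and $m\le d\le ms$.

(C4) **(Asymptotic Regime)** $\theta/s\to0$, $L:=\log(p/s)\to\infty$, and $\varepsilon_Y=o(L)$.

Conditions (C1) and (C2) allow arbitrary dependence among features. The first part of (C4) holds if events are rare at a fixed privacy level, or if the signal tends to zero. The last part holds for every fixed $\varepsilon_Y$. The letters $c,C$ denote positive constants that depend only on $(R,m,c_0,\varepsilon_X)$ and may change between lines. Subscripts indicate further dependence. We write
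$$u=n_1\theta^2.$$

We assume that some pair of laws $F_0,F_1\ge c_0$ has signal exactly $\theta>0$. In particular, $\theta^2\le2/c_0$. The lower bounds hold for *every* such pair, even if both parties know it. Put $F=\pi F_1+(1-\pi)F_0$. Under $P^{(j)}$, feature $j$ has class-conditional laws $F_0,F_1$, and the other features are i.i.d. with law $F$, independent of feature $j$ and the label. Then $P^{(j)}$ satisfies (C1) and (C2), with $\mathcal F=\{j\}$.

**Theorem 1 (Sharp Threshold).** *Assume (C1)–(C4), and fix $\gamma\in(0,1)$.*

*(1) Screening Consistency: If $u\ge(1+\gamma)\,2sL$, then Algorithm 1 with $G=\lceil s/L\rceil$ and $\eta=\gamma/20$ is $(\varepsilon_X,\varepsilon_Y,0)$-private, and $\Pr\{\mathcal F\subset\hat{\mathcal F}\}\to1$ uniformly over all laws satisfying (C1) and (C2).*

*(2) Strong Converse: If $u\le(1-\gamma)\,2sL$, then eventually every $(\varepsilon_X,\varepsilon_Y,\delta)$-private protocol satisfies*
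$$\min_jP^{(j)}\{j\in\hat{\mathcal F}\}\le(p/s)^{-c_\gamma}.$$

The threshold has a simple reading. Label noise reduces the effective number of cases to $n_1/s$. Noisy features can resolve about $s$ candidates. The coarse stage therefore only has to shrink the feature set by a factor of about $p/s$. The fixed level $\varepsilon_X$ does not affect the constant.

**Corollary 1 (Number of Cases).** *Assume (C1)–(C3). Fix $\theta$, $\varepsilon_Y$ and $d=m$, and let $p/\sqrt n\to\infty$ and $\log p=o(n)$ as $n\to\infty$. Put*
$$n_1^*=\frac{\sqrt{n\log(p^2/n)}}{2\theta\sinh(\varepsilon_Y/2)},$$
*and suppose that $n_1/n_1^*$ has a finite positive limit. The best worst-case probability of $\mathcal F\subset\hat{\mathcal F}$ among private protocols tends to 1 if this limit exceeds 1, and to 0 if it is below 1.*

The next result also covers dimensions below the imbalance.

**Theorem 2 (Order of the Threshold).** *Assume (C1)–(C3), and fix $\varepsilon_Y$. There are constants $c_1,C_1>0$, depending also on $\varepsilon_Y$, such that the following hold whenever $\theta/s\le c_1$ and $p\ge C_1d$.*

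*(1) If $u\ge C_1s\log(1+p/s)$, then Algorithm 1 with $G=\min\{p,\lceil s\rceil\}$ and $\eta=1/10$ has $\Pr\{\mathcal F\subset\hat{\mathcal F}\}\ge0.9$.*

*(2) If $u\le c_1s\log(1+p/s)$, then every private protocol has $\min_jP^{(j)}\{j\in\hat{\mathcal F}\}\le0.1$.*

**Remark 2 (What Encryption Buys).** With secure computation and computational differential privacy, $u\ge C\log p$ suffices for any $n$ (Appendix B). For $p=n$ and fixed signal and privacy levels, this lowers the required number of cases from order $\sqrt{n\log n}$ to $O(\log n)$. The conditions of [25] allow $n=p$ to be exponential in a power of $n_1$. At fixed privacy levels, no protocol in our model succeeds in that regime.

### 4.2 Finite-sample bounds and semiconvexity

Theorems 1 and 2 follow from two finite-sample bounds.

**Theorem 3 (Finite-Sample Bounds).** *Assume (C1)–(C3).*

*(1) Upper Bound: Algorithm 1 is $(\varepsilon_X,\varepsilon_Y,0)$-private, and*
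$$\Pr\{\mathcal F\not\subset\hat{\mathcal F}\}\le C_\eta\Big[\frac pG\exp\Big\{-\frac{(1-9\eta)u}{2s+C_\eta G\theta}\Big\}+\frac su+\frac Gu\Big].$$
*If $G=p$, the first two terms can be omitted.*

*(2) Lower Bound: Let $\eta\in(0,1)$ and $\theta/s\le c_\eta$. Every private protocol satisfies*
$$\min_jP^{(j)}\{j\in\hat{\mathcal F}\}\le C_\eta\exp\Big[-c_\eta\Big\{\ell-(1+\eta)\frac u{2s}\Big\}\Big],\qquad \ell=\log\frac p{d+Ce^{\varepsilon_Y}u}.$$

To prove the lower bound, we vary the dependence between one feature $Z$ and the label while keeping both marginals fixed. Put $g=(F_1-F_0)/F$. Let $P_\lambda$ be the law with density
$$h_\lambda(z,y)=1+\lambda g(z)(y-\pi)$$
with respect to $F\otimes\mathrm{Bernoulli}(\pi)$. Thus $\lambda=0$ gives an irrelevant feature and $\lambda=1$ gives the true one. Since $h_1=F_y/F\in[c_0,1/c_0]$,
$$c_0/2\le h_\lambda\le2/c_0\qquad\text{for }0\le\lambda\le1+c_0/2.\tag{2}$$

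**Theorem 4 (Semiconvexity).** *Let $\varepsilon_Y\ge c_0$, and let $(Z_i,Y_i)$, $i\le n$, be i.i.d. with law $P_\lambda$. Let $T$ be drawn from a finite kernel $K(t\mid z,y)=a_t(z)b_t(y)$, with nonnegative factors, that is $(\varepsilon_Y,\delta)$-DP in $y$ for each $z$. Suppose that $K(t\mid z,y)\le e^\tau K^\circ(t\mid y)$ for some stochastic kernel $K^\circ$. Let $f$ take values in $[e^{-\ell},1]$, where $\ell\ge0$, and put $\Phi(\lambda)=\log\mathrm E_\lambda f(T)$. Then, for $0\le\lambda\le1+c_0/2$ and $\eta\in(0,1]$,*
$$-\Phi''(\lambda)\le\Big(1+C\eta+\frac{C\theta}s\Big)\frac us+C_\eta\Big\{\frac{\theta^2(\tau+\ell)}s+u\delta e^\ell\Big\}.$$

For comparison, the log-probability of any event under $N(\lambda\sqrt{u/s},1)$ has second derivative at least $-u/s$. Theorem 4 says that a protocol obeys nearly the same bound as long as the passive party reveals little about this feature. An event that is very unlikely at $\lambda=0$ then cannot be likely at $\lambda=1$, because its probability would exceed one at a slightly larger $\lambda$.

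## 5 Conclusion

Under information-theoretic differential privacy and (C1)–(C4), vertical federated screening has the exact threshold $n_1\theta^2=2s\log(p/s)$. Case-control flagging followed by coarse and fine screening attains it, and further interaction cannot improve it. The threshold also shows when noise cannot replace encryption.

The results have limits. The features are categorical, the prevalence is known, and the number of true features is bounded. The exact constant is proved only under (C4), and the converse requires $\delta\le1/p$. A growing number of true features is a natural next problem.

# Appendix

Appendix A contains the proofs. Appendix B treats secure computation, the role of Stage 2, and communication constraints.

## A Proofs of theorems

### A.1 Useful lemmas

**Lemma 1 (Bernstein's Inequality).** *A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $v$, exceeds $x>0$ with probability at most $\exp\{-x^2/(2v+2bx/3)\}$.*

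**Lemma 2 (Standard Mechanisms [8, 18]).** *Suppose that changing one user changes each score by at most $b$. Then sampling an index with weights $\exp\{\varepsilon\cdot\mathrm{score}/(2b)\}$ is $(\varepsilon,0)$-DP, and so is releasing a single score plus $\mathrm{Laplace}(b/\varepsilon)$ noise. Under adaptive composition, the privacy levels spent on each user add.*

**Lemma 3 (Flagging).** *Let $\varepsilon_Y\ge c_0$. Let $q_\pm$ have odds $e^{\pm\varepsilon_Y}\pi/(1-\pi)$, and put $\beta_\pm=q_\pm-\pi$. Then $W=(\tilde Y-\omega)/\sigma$ has mean 0 and variance 1, and*
$$|W|\le\frac1\sigma\le\frac C{\sqrt{\pi s}},\qquad \mathrm E[W\mathbf 1\{X_j=r\}]=\sqrt{\pi/s}\,\{F_{j,1}(r)-F_{j,0}(r)\},$$
$$\beta_+\beta_-=-\frac\pi s,\qquad0\le\beta_++\beta_-\le\frac Cs,\qquad\pi\le q_+\le\frac Cs,\qquad\pi s\ge e^{-\varepsilon_Y}.$$

*Proof.* Put $\varrho=\tanh(\varepsilon_Y/2)\ge c$. Then $\mathrm E(\tilde Y\mid Y)=(1-\varrho)/2+\varrho Y$, so $\omega\le1/2$. By (1),
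$$\sigma^2=\varrho^2\pi(1-\pi)+(1-\varrho^2)/4=\varrho^2(1-\pi)^2\pi s.$$
Hence $\mathrm E(W\mid Y)=(Y-\pi)/\{(1-\pi)\sqrt{\pi s}\}$. This gives the first line, and also $\mathrm{Cov}(Y,W)=\sqrt{\pi/s}$.

As $W$ takes two values, $\Pr(Y=1\mid W)=\pi+\sqrt{\pi/s}\,W$. By Bayes' rule, the two values of this posterior are $q_\pm$. Thus $\beta_+=\sqrt{\pi/s}\,(1-\omega)/\sigma$ and $\beta_-=-\sqrt{\pi/s}\,\omega/\sigma$. Finally, (1) gives $e^{-\varepsilon_Y}\le\pi s\le C$. The second line follows. □

### A.2 Proof of Theorem 3(1)

**Privacy.** Fix any flags and change one feature vector. For each $j$, at most two of the ratios $S_{j,r}/\sqrt{N_{j,r}}$ change, each by at most
$$\frac1\sigma\Big(\frac{c_0N}2\Big)^{-1/2}+\frac N{2\sigma}\Big(\frac{c_0N}2\Big)^{-3/2}\le\frac B{\sqrt2}.$$
So $Q_j$ changes by at most $B$, and each of the at most $mG$ draws costs $\varepsilon_X/(mG)$. A feature vector in Stage 2 is used in one randomized response. A label is used either in one randomized response or in one $U_{j,r}$, which it changes by at most 1. The stages use disjoint users, so Lemma 2 gives privacy.

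We may assume that $u/G$ exceeds a large constant depending on $\eta$, since the bound is trivial otherwise. As $\theta$ is bounded, $n_1/G$ and $n/G$ are then large too.

**Stage 1.** If $G=p$, nothing is discarded. Otherwise put $\Gamma=\theta\sqrt{N\pi/s}$. Then $\Gamma^2\ge(1-\eta)u/s$, and $B\Gamma\le C\theta/s$ by Lemma 3.

Let $j\in\mathcal F$ and $g_j=(F_{j,1}-F_{j,0})/F_j$. The sum $\sum_rg_j(r)S_{j,r}=\sum_iW_ig_j(X_{j,i})$ has mean $N\sqrt{\pi/s}\,\theta_j^2$ and variance at most $N\theta_j^2/c_0$. By Chebyshev's inequality, outside an event of probability $C_\eta s/u$, this sum is at least $1-\eta$ times its mean and $N_{j,r}\le(1+\eta)NF_j(r)$ for all $r$. The Cauchy–Schwarz inequality then gives
$$Q_j\ge\frac{\sum_rg_j(r)S_{j,r}}{\{\sum_rg_j(r)^2N_{j,r}\}^{1/2}}\ge\frac{1-\eta}{\sqrt{1+\eta}}\,\Gamma\ge(1-2\eta)\Gamma.$$

Let $j\notin\mathcal F$, and condition on column $j$, which is independent of the flags. For a unit vector $v\in\mathbb R^R$, the variable $\sum_rv_rS_{j,r}/\sqrt{N_{j,r}}$ is a sum of independent centered terms bounded by $B$, with variance at most 1. Its maximum over an $\eta$-net of the unit sphere is at least $(1-\eta)Q_j$. By Lemma 1 and $(1-\eta)^3(1-3\eta)^2\ge1-9\eta$,
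$$\Pr\{Q_j>(1-3\eta)\Gamma\}\le C_\eta\exp\Big\{-\frac{(1-9\eta)u}{2s+C\theta}\Big\}.$$

Take a union bound over the at most $m\lceil p/G\rceil$ features in groups that meet $\mathcal F$. Outside the exceptional events, every true feature leads every irrelevant feature in its group by at least $\eta\Gamma$. While a true feature remains in a group, the next draw is therefore irrelevant with probability at most
$$\lceil p/G\rceil\exp\Big\{-\frac{\varepsilon_X\eta\Gamma}{2mGB}\Big\}\le\lceil p/G\rceil\exp\Big\{-\frac{c_\eta u}{G\theta}\Big\}.$$
There are at most $m^2$ such draws. This accounts for the first two terms of the bound.

**Stage 2.** The analysis follows median elimination [9]. In every executed round, $p_k\le2mG\,2^{-k}$. Hence $M_k\ge c_\eta n(3/2)^k/G$ and $\pi M_k\ge1$. The batches are fresh, so conditionally on the past,
$$\mathrm EU_{j,r}=M_k\pi(1-\pi)\tanh(\varepsilon_X/2)\{F_{j,1}(r)-F_{j,0}(r)\},\qquad\mathrm{Var}\,U_{j,r}\le CM_k\pi.$$
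All these means vanish for an irrelevant feature. For a true feature, some level has $|F_{j,1}(r)-F_{j,0}(r)|\ge\theta\sqrt{c_0/R}$. So some mean has absolute value at least $2x_k$, where $x_k=cM_k\pi\theta$.

Say that a candidate *errs* if one of its $U_{j,r}$ deviates from its mean by at least $x_k$. By Chebyshev's inequality, this has probability at most $e_k=C_\eta(G/u)(2/3)^k$.

A true feature that does not err is removed only if at least $p_{k+1}-m+1\ge p_k/(2m)$ irrelevant candidates err. By Markov's inequality, this has probability at most $2me_k$. Summing over rounds and true features gives $C_\eta G/u$. □

### A.3 Proof of Theorem 4

Fix $\lambda$ and write $h=h_\lambda$. We use (2) throughout, together with $\mathrm E_Fg=0$, $\mathrm E_Fg^2=\theta^2$ and $|g|\le\theta/\sqrt{c_0}\le C$.

We also write $P_\lambda$ for the joint law of $(Z,Y,T)$. Let $\tilde P$ have density $f(T)/\mathrm E_\lambda f(T)$ with respect to it. This density is at most $e^\ell$, and the two laws agree conditionally on $T$. Differentiating $\mathrm E_\lambda f(T)=\mathrm E_0\{f(T)\prod_ih_\lambda(Z_i,Y_i)\}$ twice gives
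$$\Phi''=\widetilde{\mathrm{Var}}\Big(\sum_i\xi_i\Big)-\sum_i\tilde{\mathrm E}\xi_i^2,\qquad\xi_i=\frac{g(Z_i)(Y_i-\pi)}{h(Z_i,Y_i)}.\tag{3}$$

**Step 1: Reduction to one user.** Let $H_i=(T,Z_{<i},Y_{>i})$. Given $H_i$, the law of the remaining variables is proportional to
$$\Big\{a_T(z)\prod_{k>i}P_\lambda(z_k\mid y_k)\Big\}\;P_\lambda(z_i,y_i)\;\Big\{b_T(y)\prod_{k<i}P_\lambda(y_k\mid z_k)\Big\}.$$
The free variables in the first factor are $(z_i,z_{>i})$, and those in the last factor are $(y_i,y_{<i})$. So $Z_{>i}-Z_i-Y_i-Y_{<i}$ is a Markov chain given $H_i$.

Summing out $z_{>i}$ and $y_{<i}$ shows that the conditional law of $(Z_i,Y_i)$ has density proportional to $h$ with respect to a product law $F^{(i)}\otimes\mathrm{Bernoulli}(q_i)$ determined by $H_i$. Write $\mathrm E^\circ$ for expectation under this product law, and put
$$\alpha_i=\mathrm E^\circ g,\qquad\beta_i=q_i-\pi,\qquad\psi_i=\frac{\{g(Z_i)-\alpha_i\}(Y_i-q_i)}{h(Z_i,Y_i)}.$$
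The denominator of $\psi_i$ cancels the density $h$. Hence $\psi_i$ has mean zero given $(H_i,Y_i)$, and also given $(H_i,Z_i)$. By the Markov property,
$$\tilde{\mathrm E}(\psi_i\mid T,Z_{<i},Y)=0=\tilde{\mathrm E}(\psi_i\mid T,Z,Y_{>i}).$$
For $k<i$, both $\xi_k$ and $\psi_k$ are functions of $(T,Z_{<i},Y)$. For $k>i$, $\xi_k$ is a function of $(Z,Y_{>i})$. Therefore $\tilde{\mathrm E}\psi_i\xi_k=\tilde{\mathrm E}\psi_i\psi_k=0$ for $k\ne i$.

Expanding $\widetilde{\mathrm{Var}}(\sum_i\xi_i-\sum_i\psi_i)\ge0$ now gives $\widetilde{\mathrm{Var}}(\sum_i\xi_i)\ge\sum_i\tilde{\mathrm E}(2\xi_i\psi_i-\psi_i^2)$. By (3),
$$-\Phi''\le\sum_i\tilde{\mathrm E}(\xi_i-\psi_i)^2.\tag{4}$$

**Step 2: The contribution of one user.** Define
$$\Delta_i=\|F^{(i)}-F\|_1,\qquad\nu_i=\mathrm{dist}(q_i,[q_-,q_+]).$$
We have
$$\tilde{\mathrm E}\{(\xi_i-\psi_i)^2\mid H_i\}=\frac{\mathrm E^\circ\big[\{g\beta_i+\alpha_i(Y_i-q_i)\}^2/h\big]}{\mathrm E^\circ h}.$$
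We use three estimates.

- By Lemma 3, each of $\beta_i^2$, $\mathrm E^\circ(Y_i-q_i)^2$ and $\mathrm E^\circ|Y_i-\pi|$ is at most $q_i+\pi\le C/s+\nu_i$.
- Since $1/h\le1+C\theta|Y_i-\pi|$, both $\mathrm E^\circ(1/h\mid Z_i)$ and $1/\mathrm E^\circ h$ are at most $1+C\theta/s+C\nu_i$.
- We have $|\alpha_i|\le C\theta\Delta_i$ and $\mathrm E^\circ g^2\le\theta^2(1+C\Delta_i)\le\theta^2(1+\eta+C_\eta\Delta_i^2)$.

Together with $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$, they give
$$\tilde{\mathrm E}\{(\xi_i-\psi_i)^2\mid H_i\}\le\Big(1+C\eta+\frac{C\theta}s\Big)\theta^2\beta_i^2+C_\eta\theta^2\Big(\frac{\Delta_i^2}s+\nu_i\Big).\tag{5}$$

**Step 3: The sum of the $\Delta_i^2$.** The law of $Z_i$ given $(T,Z_{<i},Y)$ is proportional to $F^{(i)}h(\cdot,Y_i)$, whereas $P_\lambda(Z_i=\cdot\mid Y_i)=Fh(\cdot,Y_i)$. By (2), dividing a probability vector by $h(\cdot,Y_i)$ and renormalizing is $C$-Lipschitz in $\ell_1$. By Pinsker's inequality, $\Delta_i^2$ is therefore at most $C$ times the Kullback–Leibler divergence of the first law from the second.

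By the chain rule, the $\tilde P$-expectations of these divergences sum to
$$\tilde{\mathrm E}\log\frac{P_\lambda(Z\mid T,Y)}{P_\lambda(Z\mid Y)}=\tilde{\mathrm E}\log\frac{K(T\mid Z,Y)}{P_\lambda(T\mid Y)}\le\tau+\log\tilde{\mathrm E}\frac{K^\circ(T\mid Y)}{P_\lambda(T\mid Y)}\le\tau+\ell.$$
Hence
$$\sum_i\tilde{\mathrm E}\Delta_i^2\le C(\tau+\ell).\tag{6}$$

**Step 4: The sum of the $\nu_i$.** Under $P_\lambda$, the probability that $H_i=w$ given $(Z_i,Y_i)=(z,y)$ factorizes as $\bar a_w(z)\bar b_w(y)$, as in Step 1. This kernel is $(\varepsilon_Y,\delta)$-DP in $y$, because the other users are independent of user $i$.

Let $J_y$ be its average over $z\sim F$, and put $J=\pi J_1+(1-\pi)J_0$. Then $q_i=\pi J_1(w)/J(w)$ and $P_\lambda(H_i=w)\le CJ(w)$. By the definition of $q_\pm$,
$$\sum_wJ(w)\nu_i=\pi(1-q_+)\sum_w(J_1-e^{\varepsilon_Y}J_0)_++q_-(1-\pi)\sum_w(J_0-e^{\varepsilon_Y}J_1)_+\le2\pi\delta.$$
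Hence
$$\sum_i\tilde{\mathrm E}\nu_i\le Cn_1\delta e^\ell.\tag{7}$$

**Step 5: The sum of the $\beta_i^2$.** As in the Bhatia–Davis inequality [2], we start from $(\beta_i-\beta_+)(\beta_i-\beta_-)\le\nu_i$. By Lemma 3, this reads
$$\beta_i^2\le\pi/s+(\beta_++\beta_-)(q_i-\pi)+\nu_i.\tag{8}$$
The conditional law found in Step 1 gives
$$q_i=\tilde{\mathrm E}(Y_i\mid H_i)\,\frac{1+\lambda\alpha_i\beta_i}{1+\lambda\alpha_i(1-\pi)}.$$
The denominator is at least $c_0/2$, so the fraction is at most $1+C\Delta_i$. Thus $q_i\le(1+\eta)\tilde{\mathrm E}(Y_i\mid H_i)+C_\eta\Delta_i^2$.

By Jensen's inequality,
$$\exp\Big(\eta\,\tilde{\mathrm E}\sum_iY_i\Big)\le e^\ell\,\mathrm E_\lambda e^{\eta\sum_iY_i}\le\exp\{\ell+n_1(\eta+\eta^2)\}.$$
Together with (6), this yields $\sum_i\tilde{\mathrm E}(q_i-\pi)\le3\eta n_1+C_\eta(\tau+\ell)$. Now sum (8), using (7) and $0\le\beta_++\beta_-\le C/s$:
$$\sum_i\tilde{\mathrm E}\beta_i^2\le(1+C\eta)\frac{n_1}s+C_\eta\frac{\tau+\ell}s+Cn_1\delta e^\ell.\tag{9}$$
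Substituting (5), (6), (7) and (9) into (4) proves the theorem. □

### A.4 Proof of Theorem 3(2)

Let $P^{(0)}$ be the law under which all features are i.i.d. with law $F$ and independent of the label.

**Step 1: Some feature receives little attention.** All mutual informations in this proof are computed under $P^{(0)}$. Condition on every feature vector except $\mathbf X_i$. Let $K_x$ be the law of $T$ when $\mathbf X_i=x$, and let $\bar K$ be its average over $x$.

Put $A_x=\{t:K_x(t)>2e^{\varepsilon_X}\bar K(t)\}$. Privacy gives $K_x(A_x)\le K_x(A_x)/2+\delta$, so $K_x(A_x)\le2\delta$. Moreover, $K_x\le c_0^{-p}\bar K$ everywhere. Hence
$$I(\mathbf X_i;T\mid\mathbf X_{-i})\le\varepsilon_X+\log2+2\delta p\log(1/c_0)\le C.$$
Let $I_j$ be the mutual information between column $j$ and $T$. Independence of the columns, and then of the rows, gives
$$\sum_jI_j\le I(\mathbf X;T)\le\sum_iI(\mathbf X_i;T\mid\mathbf X_{-i})\le Cn.\tag{10}$$

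Put $\tau=1+s/\theta^2$. By Lemma 3, $n\theta^2/s\le e^{\varepsilon_Y}u$. Since $|\hat{\mathcal F}|\le d$, averaging gives an index $j$ with
$$P^{(0)}\{j\in\hat{\mathcal F}\}+\frac{I_j}{\tau-1}\le\frac{d+Ce^{\varepsilon_Y}u}p=e^{-\ell},\tag{11}$$
where we take $C\ge1$. We may assume $\ell>0$. Fix this $j$, and let $Z$ denote column $j$.

**Step 2: Capping what is revealed about $Z$.** Under both $P^{(0)}$ and $P^{(j)}$, the other columns have the same law and are independent of $(Z,Y)$. Treat them as private randomness of the passive party. The two input laws then become $P_0$ and $P_1$.

The probability of reaching a node $t$ is $a_t(z)b_t(y)$. At a passive node, $a_t=a_{t0}+a_{t1}$ and $b$ is unchanged. At an active node the roles are reversed. Put $\mu_t=\mathrm E\,a_t(Z)$, which obeys the same relations as $a_t$. Call $(z,t)$ *good* if $a_v(z)\le e^\tau\mu_v$ at every node $v$ on the path to $t$, including $t$.

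Consider the reference law under which $Z$ and $T$ are independent, with their $P_0$ marginals. Under it, $\Lambda_v=a_v(Z)/\mu_v$ is a martingale along the path, and $\Lambda_T$ is the density of the $P_0$-law of $(Z,T)$. The function $\varphi(x)=x\log x-x+1$ is convex and nonnegative, and $I_j=\mathrm E_{\rm ref}\,\varphi(\Lambda_T)$. Also $\varphi(x)\ge(\tau-1)x$ for $x>e^\tau$. Stopping when $\Lambda_v$ first exceeds $e^\tau$ therefore gives
$$P_0\{(Z,T)\text{ is not good}\}\le I_j/(\tau-1).\tag{12}$$

We now construct a passive strategy $a'$ such that, at every node,
$$a_t(z)\mathbf 1\{(z,t)\text{ good}\}\le a'_t(z)\le e^\tau\mu_t.\tag{13}$$
Set $a'=1$ at the root, and leave $a'$ unchanged at active nodes. Suppose that (13) holds at a passive node $t$. The lower bounds for its two children sum to at most $a'_t(z)$, and their upper bounds sum to at least $a'_t(z)$. Each child's interval is nonempty, by the definition of good. So $a'_t(z)$ can be split between the children in accordance with (13).

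At each leaf, let the passive party send one more bit. Give the value 0 the weight $a_t(z)\mathbf 1\{(z,t)\text{ good}\}$, and give the value 1 the rest of $a'_t(z)$.

The modified protocol has a kernel of product form. It is $(\varepsilon_Y,\delta)$-DP in $y$ for each $z$, because the active strategy has not changed and the last bit is post-processing. By (13), it is at most $2e^\tau$ times the stochastic kernel $K^\circ=\mu_tb_t(y)/2$.

Let $\mathcal E$ be the event that the last bit is 1 or $j\in\hat{\mathcal F}$. For every input, the probability of $\mathcal E^c$ in the modified protocol equals the probability of $\{(Z,T)\text{ good},\ j\notin\hat{\mathcal F}\}$ in the original one. Write $P'_\lambda$ for probabilities in the modified protocol. By (11) and (12),
$$P'_0(\mathcal E)\le e^{-\ell},\qquad P'_1(\mathcal E)\ge P^{(j)}\{j\in\hat{\mathcal F}\}.$$

**Step 3: Comparing three signal levels.** Let $\eta\le c_0/2$. Apply Theorem 4 to the modified protocol, with $f=\max\{\mathbf 1_{\mathcal E},e^{-\ell}\}$ and with $\tau+\log2$ in place of $\tau$. We have $\theta^2(\tau+\log2)/s\le C$ and $u\delta e^\ell\le\delta p\le1$. If $\theta/s\le c_\eta$, it follows that on $[0,1+\eta]$,
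$$-\Phi''\le\kappa:=(1+C\eta)u/s+\eta\ell+C_\eta.$$
Thus $\Phi(\lambda)+\kappa\lambda^2/2$ is convex. Also $\Phi(0)\le\log2-\ell$ and $\Phi(1+\eta)\le0$. Comparing the points $0$, $1$ and $1+\eta$ gives
$$\log P^{(j)}\{j\in\hat{\mathcal F}\}\le\Phi(1)\le\frac{\eta\,\Phi(0)}{1+\eta}+\frac{\eta\kappa}2\le C_\eta-\frac{\eta(1-\eta)}{1+\eta}\Big\{\ell-(1+C\eta)\frac u{2s}\Big\}.$$
Replacing $\eta$ by a small constant multiple of itself completes the proof. □

### A.5 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Proof of Theorem 1.* For part (1), the choice $G=\lceil s/L\rceil$ gives $p/G\le Le^L$, $G\theta/s\to0$ and $(s+G)/u\to0$. The choice $\eta=\gamma/20$ gives $(1-9\eta)(1+\gamma)>1$. So the bound in Theorem 3(1) tends to zero.

For part (2), $d\le ms$ and $u\le2sL$ give $\ell\ge L-\varepsilon_Y-\log(CL)=(1-o(1))L$. Apply Theorem 3(2) with $\eta=\gamma$. The expression in braces is at least $(\gamma^2-o(1))L$. □

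*Proof of Corollary 1.* Put $L_0=\log(p/\sqrt n)\to\infty$. Then $\pi\asymp\sqrt{L_0/n}\to0$, so
$$s\sim\frac n{4n_1\sinh^2(\varepsilon_Y/2)}\asymp\sqrt{n/L_0},\qquad L=L_0+\tfrac12\log L_0+O(1).$$
Hence (C4) holds and $u/(2sL)\sim(n_1/n_1^*)^2$. Apply Theorem 1. □

*Proof of Theorem 2.* Put $x=p/s$. For part (1), first let $x\le1$. Then $G=p$ and $u\ge C_1p\log2$, and the failure probability is at most $Cp/u$. If $x>1$, then $s\le G\le2s$, and the failure probability is at most $C(xe^{-cu/s}+s/u)$. Both bounds are below $0.1$ when $C_1$ is large.

For part (2), the inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $u\le c_1p/\sqrt{1+x}$. Also
$$d^2\le\frac p{C_1}\min\{p,ms\}\le\frac{2mp^2}{C_1(1+x)}.$$
Hence $\ell\ge\frac12\log(1+x)+A$, where $A$ can be made arbitrarily large by decreasing $c_1$ and increasing $C_1$. Take $\eta=1/2$ and $c_1\le1/2$ in Theorem 3(2). The expression in braces is then at least $A$. □

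## B Additional discussions

**Screening by secure computation.** Consider the score $\max_r|\sum_{i\le n}(Y_i-\pi)\mathbf 1\{X_{j,i}=r\}|$. Changing one label or one feature vector changes it by at most 1. Each inner sum has variance at most $n_1$. Its mean is zero for an irrelevant feature. For a true feature, some level has a mean of absolute value at least $3x$, where $x=cn_1\theta$.

By Lemma 1, all the sums are within $x$ of their means, except with probability $Cpe^{-cu}$. On that event, $m$ successive draws from the exponential mechanism, each at level $\min\{\varepsilon_X,\varepsilon_Y\}/m$, miss a true feature with probability at most $Cpe^{-cu}$. Assuming oblivious transfer, evaluating this mechanism by secure two-party computation gives computational differential privacy [19, 20]. This justifies Remark 2.

**The role of Stage 2.** Suppose that $\delta=0$, that the active party sends a single message, and that the passive party then announces $\hat{\mathcal F}$. Choose $j$ with $P^{(0)}\{j\in\hat{\mathcal F}\}\le d/p$. The message together with the bit $\mathbf 1\{j\in\hat{\mathcal F}\}$ satisfies the hypotheses of Theorem 4 with $\tau=\log2$. Step 3 of Appendix A.4 then applies with $\ell=\log(p/d)$. Under (C4) and with $d=m$, such protocols need $u\ge(2-o(1))s\log p$. A reply from the active party is therefore necessary to replace $\log p$ by $\log(p/s)$.

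**Communication in place of feature privacy.** Feature privacy enters the converse only through the bound $I(\mathbf X;T)\le Cn$ in (10). Under $P^{(0)}$, this bound also holds whenever the passive party sends $O(n)$ bits in total. The lower bounds therefore extend to such a passive party, even if it has no privacy requirement.
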